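\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage,times}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\symm}{\mathbf{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\argmax}{\mathop{\rm argmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{~~\rule[-1pt]{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\QED\bigskip}

\begin{document}

\begin{center}
{\Large\bf Generalized Power Methods That Never Cycle\\[4pt] Are Conditional Gradient Algorithms}

\bigskip
Claude. Autonomous unpublished manuscript
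\end{center}

\begin{abstract}
Many algorithms for sparse principal component analysis repeat one step: multiply by a covariance matrix $A$, apply a nonlinear operator, and normalize. Luss and Teboulle explained the good behavior of such schemes by recognizing them as conditional gradient algorithms with unit step size. We prove the converse. In dimension at least three, consider a scale-invariant, piecewise smooth operator whose output makes a uniformly acute angle with its input. The iteration is free of cycles for every positive definite $A$ if and only if the operator maximizes linear functions over a fixed compact set, up to scaling. If shorter steps are included in the test, no regularity is needed at all. It follows that the truncated power method is the only cycle-free scheme of this kind that returns $k$-sparse vectors and leaves them unchanged. For the expectation-maximization heuristic, whose convergence Luss and Teboulle left unsettled, we give a covariance matrix on which it diverges from every starting point where it is defined.
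\end{abstract}

\section{Introduction}
We study the generalized power method
\begin{equation}\label{eq:gpm}
x^{j+1}=\frac{\cS(Ax^j)}{\|\cS(Ax^j)\|_2},\qquad j=0,1,\ldots,
\end{equation}
in which $A$ is a symmetric positive definite matrix and $\cS$ is an operator chosen independently of $A$. Its best known use is in sparse Principal Component Analysis (PCA),
\[
\max\{x^TAx:\|x\|_2=1,\ \|x\|_0\le k\},
\]
where $\cS$ is a thresholding rule.

Luss and Teboulle \cite{LT} traced a range of such schemes to a single algorithm, ConGradU. It maximizes a convex function over a compact set $C$, convex or not, by moving at each step to a maximizer of the current linearization. For the objective $x^TAx$ it reads
\begin{equation}\label{eq:cg}
z^{j+1}\in\argmax\{\ip{Az^j}{z}:z\in C\}.
\end{equation}
The objective increases whenever the iterate moves, so (\ref{eq:cg}) cannot cycle. Their survey also includes the expectation-maximization (EM) scheme of Sigg and Buhmann \cite{SB}, which has the form (\ref{eq:gpm}). They interpret it as ConGradU over a set that changes from step to step, and note that it lacks a convergence theory.

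This suggests a converse question. Is ConGradU one mechanism among many that make (\ref{eq:gpm}) converge, or is it the only one? One might expect many. Each matrix could have its own Lyapunov function, unrelated to the others. Moreover, the matrices form a finite-dimensional family, while being a linear maximization oracle is a condition on arbitrarily long lists of inputs and outputs. This paper has three aims:
\begin{itemize}
\item To prove that, for $n\ge3$ and a broad class of scale-invariant operators, (\ref{eq:gpm}) is free of cycles for all $A$ only if it is a rescaling of (\ref{eq:cg}) for one fixed set $C$ (Theorem \ref{thm:main}). Theorem \ref{thm:affine} is the counterpart for penalized problems.
\item To apply this to the thresholding rules in use, and in particular to single out the truncated power method among $k$-sparse schemes (Corollary \ref{cor:Tk}).
\item To show that the EM scheme diverges on open sets of data, and for one covariance matrix from every starting point outside its kernel (Theorem \ref{thm:em}).
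\end{itemize}

The idea of the converse is as follows. The absence of cycles of length two forces a monotonicity inequality, which in turn gives differentiability almost everywhere. Where a certain derivative is not symmetric, we can tune $A$ so that a fixed point rotates its neighborhood by a rational angle, and this creates long cycles. Finally, the jumps of a monotone map carry no curl. The operator can therefore be integrated, and the result is the support function of $C$.

\subsection{Literature}
Sufficient conditions for convergence are well developed. The unit step conditional gradient method for convex maximization was analyzed by Mangasarian \cite{Man} on polyhedra, and by Journ\'ee et al.\ \cite{JNRS} and Luss and Teboulle \cite{LT} on compact sets. Keeping the $k$ largest entries gives the truncated power method of \cite{LT} and of Yuan and Zhang \cite{YZ}. Convergence of the whole sequence follows from the Kurdyka--\L ojasiewicz inequality \cite{ABS}; see \cite{AK} for convex maximization and \cite{Sol} for a safeguarded block method. The same mechanism appeared earlier for automata networks, where Poljak and Turz\'ik \cite{PT} showed that a symmetric matrix followed by a cyclically monotone map has no period greater than two. All of these results assume the variational structure. We know of no earlier theorem that derives it from the behavior of (\ref{eq:gpm}).

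Several operators in use choose their threshold from the current vector. It may be an order statistic \cite{SB,SH}, a fraction of the largest entry \cite{CK}, or a fraction of the Euclidean norm \cite{HPWW}. The closest study of all thresholding operators at once is that of Liu and Barber \cite{LB}, who characterize the objective value that thresholded gradient descent can guarantee. Recent counterexamples for sparse PCA heuristics \cite{KSTZ,IP} likewise concern the quality of the output. Our question is whether the iterates settle at all.

Two ideas in the proof are borrowed. The creation of periodic orbits at an eigenvalue that is a root of unity is classical in bifurcation theory \cite{Ioo}; we need a version for maps that may be discontinuous on a dense set. The recovery of an objective from a two-point inequality and a symmetric derivative is the integrability problem of demand theory \cite{HU,Hos} and mechanism design \cite{SY,ArK}. In that language, our inequality (\ref{eq:W}) is a homothetic weak axiom and our matrix (\ref{eq:K}) is a Slutsky matrix. There such conditions are hypotheses, whereas here they must be extracted from the dynamics. To integrate across discontinuities we use the work of Alberti and Ambrosio on monotone maps \cite{Alb,AA}.

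\subsection{Outline}
Section \ref{s:form} sets up the two models. Section \ref{s:cg} records the forward implications, and Section \ref{s:tools} collects the tools for the converse theorems, which are proved in Section \ref{s:conv}. Section \ref{s:pca} applies them to sparse PCA. Section \ref{s:em} gives explicit instances for the EM scheme, and Section \ref{s:end} lists what remains open.

\subsection{Notation}
The symmetric, positive semidefinite and positive definite $n\times n$ matrices form the sets $\symm^n$, $\symm^n_+$ and $\symm^n_{++}$. We put $\|x\|_A=(x^TAx)^{1/2}$, and $\|x\|_0$ counts the nonzero entries of $x$. The coordinate vectors are $e_1,\ldots,e_n$. The operator $T_k$ keeps $k$ entries of largest magnitude and sets the rest to zero. Soft thresholding is $S_\lambda(y)=\sgn(y)(|y|-\lambda)_+$, taken entrywise. We write $DG$ for a Jacobian matrix and $\partial f$ for a subdifferential. A map $G$ is monotone if $\ip{G(y)-G(y')}{y-y'}\ge0$ for all $y,y'$ in its domain. A \emph{$q$-cycle} is a periodic orbit of least period $q\ge2$, so fixed points are not cycles.

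\section{Problem Formulations}\label{s:form}
Both models are cases of the iteration
\begin{equation}\label{eq:iter}
x^{j+1}=(1-\alpha)x^j+\alpha\,\Phi(Ax^j+b),\qquad A\in\symm^n_{++},\ b\in\reals^n,\ \alpha\in(0,1].
\end{equation}
We call $\Phi$ \emph{piecewise smooth} if it is $\mathcal C^1$ on an open set whose complement has measure zero. Nothing is assumed on that complement, so jumps and arbitrary tie-breaking are allowed. Every semialgebraic map is piecewise smooth.

\subsection{The Scale-Invariant Model}
Here $b=0$ and $\Phi=\cS/\|\cS\|_2$, so that $\alpha=1$ gives (\ref{eq:gpm}).

\begin{definition}
An operator $\cS:\reals^n\setminus\{0\}\to\reals^n\setminus\{0\}$ is \emph{admissible} if there is $\kappa>0$ such that, for all $y\ne0$ and $t>0$,
\[
\mbox{\rm(A1)}\quad \Phi(ty)=\Phi(y),\qquad\qquad \mbox{\rm(A2)}\quad \ip{\Phi(y)}{y}\ge\kappa\|y\|_2 .
\]
It is a \emph{conditional gradient operator} if there is a compact set $C$ such that, for every $y\ne0$, some positive multiple $c(y)$ of $\cS(y)$ belongs to $\argmax\{\ip yz:z\in C\}$.
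\end{definition}

Condition (A2) is mild. It holds with $\kappa=1/n$ if $\cS$ reverses no sign and $|\cS(y)|$ is largest at an index where $|y|$ is largest. For a conditional gradient operator, the points $z^j=c(Ax^{j-1})$ obey (\ref{eq:cg}), so (\ref{eq:gpm}) is ConGradU up to normalization.

A second normalization will be convenient:
\begin{equation}\label{eq:g}
g(y)=\frac{\Phi(y)}{\ip{\Phi(y)}{y}},\qquad\mbox{so that}\quad \ip{g(y)}{y}=1,\quad g(ty)=\frac{g(y)}t,\quad \|g(y)\|_2\le\frac1{\kappa\|y\|_2}.
\end{equation}
Suppose that $\cS$ is an admissible conditional gradient operator, and let $h(y)=\max_{z\in C}\ip yz$. Then, for $y\neq 0$,
\begin{equation}\label{eq:logh}
h(y)>0,\qquad c(y)=h(y)g(y)\in\partial h(y).
\end{equation}
Hence $g=\nabla\log h$ almost everywhere, and at every point of an open set on which $g$ is continuous. In particular, $\cS$ determines the convex hull of $C$ up to dilation.

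\subsection{The Model with a Linear Term}
A penalty with a fixed weight destroys scale invariance. To cover this case we let $\Phi:\reals^n\to\reals^n$ be arbitrary and allow every $b$, so that $Ax+b$ is the gradient of a general strongly convex quadratic. The variational structure is now that $\Phi(y)\in\partial f(y)$ for a convex function $f:\reals^n\to\reals$. With $f^*$ the conjugate of $f$, this says
\[
\Phi(y)\in\argmax\{\ip yz-f^*(z):z\in\reals^n\},
\]
which is the conditional gradient step with penalty $f^*$.

\section{The Conditional Gradient Algorithm}\label{s:cg}
The two results of this section adapt standard ascent arguments \cite{ABS,JNRS,LT,PT} to our normalization.

\begin{proposition}\label{prop:suff}
Let $\cS$ be an admissible conditional gradient operator, and let $\{x^j\}$ follow (\ref{eq:iter}) with $b=0$ and $x^0\ne0$. Then:\\
(a) $\sum_j\|x^{j+1}-x^j\|_2^2<\infty$.\\
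(b) If $\cS$ is semialgebraic and $\alpha=1$, the sequence converges.
\end{proposition}
\begin{proof}
(a) The iterates are bounded, and they are nonzero because $\ip{Ax^j}{x^{j+1}}>0$. Let $\gamma(x)=\max_{y\ne0}\ip yx/h(y)$. This function is sublinear and positive off the origin. It satisfies $\ip yx\le h(y)\gamma(x)$, with equality for $x=\Phi(y)$. Put $p^j=\Phi(Ax^j)$. Since $h(Ax^j)\ge\|x^j\|_A^2/\gamma(x^j)$,
\[
\ip{Ax^j}{x^{j+1}}=(1-\alpha)\|x^j\|_A^2+\alpha h(Ax^j)\gamma(p^j)\ge\frac{\|x^j\|_A^2}{\gamma(x^j)}\,\gamma(x^{j+1}).
\]
Measure angles in the inner product defined by $A$, and let $\theta_j$ be the angle between $x^j$ and $x^{j+1}$. For the bounded function $R(x)=\|x\|_A/\gamma(x)$, the inequality says $R(x^{j+1})\cos\theta_j\ge R(x^j)$. Thus $\prod_j\cos\theta_j>0$ and $\sum_j\theta_j^2<\infty$.

The angle $\theta_j'$ between $x^j$ and $p^j$ is acute, and $\alpha\|p^j\|_A\sin\theta'_j=\|x^{j+1}\|_A\sin\theta_j$. So $\theta_j'=O(\theta_j)$, and $\|p^{j+1}-p^j\|_2=O(\theta_j+\theta_{j+1})$ is square summable. The steps $d^j=x^{j+1}-x^j$ satisfy $d^{j+1}=(1-\alpha)d^j+\alpha(p^{j+1}-p^j)$, so they are square summable too.

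(b) There are finitely many connected open semialgebraic sets $U$, with dense union, on which $g$ is $\mathcal C^1$. The graph of $\log h$ over $U$ is a closed connected integral hypersurface of the form $dr-\ip{g(y)}{dy}$ on $U\times\reals$. By Rolle's theorem applied to $r-\log h(y)$, it is a Rolle leaf. Such leaves are definable in the Pfaffian closure of the real field, an o-minimal structure that contains the exponential \cite{Spe}. Hence $h$ is definable, and so is the closure $C_0\subseteq C$ of $\{h(y)g(y):y\ne0\}$.

Let $\Psi=-\frac12\|\cdot\|_A^2$ on $C_0$ and $\Psi=+\infty$ elsewhere. The points $z^j=c(Ax^{j-1})$ obey (\ref{eq:cg}) on $C_0$, whence
\[
\Psi(z^j)-\Psi(z^{j+1})\ge\tfrac12\|z^{j+1}-z^j\|_A^2,\qquad A(z^j-z^{j+1})\in\partial\Psi(z^{j+1}),
\]
with $\partial$ the limiting subdifferential. A definable lower semicontinuous function has the Kurdyka--\L ojasiewicz property \cite{BDLS}. If it is also continuous on its closed domain, every bounded sequence with the two displayed properties converges \cite[Theorem 2.9]{ABS}. As $0\notin C_0$, the sequence $x^j=z^j/\|z^j\|_2$ converges.
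\end{proof}

\begin{proposition}\label{prop:suff2}
If $f:\reals^n\to\reals$ is convex and $\Phi(y)\in\partial f(y)$ for all $y$, then (\ref{eq:iter}) has no cycle.
\end{proposition}
\begin{proof}
Each point of a cycle is a convex combination of values of $\Phi$, so $f^*$ is finite there. Let $\Theta(x)=\frac12\|x\|_A^2+\ip bx-f^*(x)$, $y=Ax^j+b$ and $p=\Phi(y)$. By convexity of $f^*$,
\[
\Theta(x^{j+1})-\Theta(x^j)\ge\alpha\left[\ip y{p-x^j}-f^*(p)+f^*(x^j)\right]+\tfrac12\|x^{j+1}-x^j\|_A^2 .
\]
The bracket is nonnegative. Summing over a period shows that all steps vanish.
\end{proof}

\section{A Toolbox for Building Cycles}\label{s:tools}
Cycles of length two can be obtained by interpolation.

\begin{lemma}\label{lem:two}
(a) If $\Phi:\reals^n\to\reals^n$ is not monotone, then (\ref{eq:iter}) has a $2$-cycle for $\alpha=1$ and some $A,b$.\\
(b) Let $\cS$ be admissible. Then (\ref{eq:gpm}) has no $2$-cycle for any $A\in\symm^n_{++}$ if and only if
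\begin{equation}\label{eq:W}
\ip{g(y)}{y'}\,\ip{g(y')}{y}\le1\qquad\mbox{whenever }\ip{g(y)}{y'}>0 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $X,Y\in\reals^{n\times m}$ and $X^TY\in\symm^m_{++}$. Let $\Pi$ be the orthogonal projection onto $\ker X^T$. Then $A=Y(X^TY)^{-1}Y^T+\Pi$ satisfies $AX=Y$. It is positive definite, since $v^TAv=0$ forces $v=Xa$ with $Y^TXa=0$.

For (a), let $X=\Phi(y)-\Phi(y')$ and $Y=y'-y$, where $X^TY>0$, and put $b=y'-A\Phi(y)$. Then $A\Phi(y)+b=y'$ and $A\Phi(y')+b=y$, so the iteration exchanges $\Phi(y)$ and $\Phi(y')$.

For (b), suppose that (\ref{eq:W}) fails, and take $X=[g(y),g(y')]$ and $Y=[y',y]$. Both off-diagonal entries of $X^TY$ equal one, and this matrix is positive definite. Thus $Ag(y)=y'$ and $Ag(y')=y$, and (\ref{eq:gpm}) exchanges the linearly independent vectors $\Phi(y)$ and $\Phi(y')$. Conversely, if $x,x'$ is a $2$-cycle, then $x^TAx'>0$ by (A2). For $y=Ax'$ and $y'=Ax$, both factors in (\ref{eq:W}) are positive and their product is $\|x\|_A^2\|x'\|_A^2/(x^TAx')^2>1$.
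\end{proof}

A long cycle imposes too many equations for interpolation, so we grow it from a fixed point. The next lemma provides the required linearization.

\begin{lemma}\label{lem:rot}
Let $K\in\reals^{n\times n}$ satisfy $K\ne K^T$ and $K+K^T\in\symm^n_+$. For every sufficiently large integer $q$ there is a smooth family $(\alpha(\mu),M(\mu))\in(0,1]\times\symm^n_+$, defined for $\mu$ near a point $\mu_0\in\reals^2$, such that $(1-\alpha)I+\alpha MK$ has the eigenvalues
\[
\zeta(\mu),\qquad\overline{\zeta(\mu)},\qquad 1-\alpha(\mu)\quad(n-2\mbox{ times}).
\]
Here $\zeta$ is a local diffeomorphism into $\mathbb C$ with $\zeta(\mu_0)=e^{2\pi i/q}$. If $K+K^T\ne0$, one can take $\alpha\equiv1$.
\end{lemma}
\begin{proof}
Choose $v$ with $(K-K^T)v\ne0$ and, if $K+K^T\ne0$, with $v^TKv>0$. A generic vector will do. Choose $w$ with $w^T(K-K^T)v=2$. After adding a multiple of $v$ to $w$, we also have $w^T(K+K^T)v=0$. With $P=[v,w]$,
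\[
P^TKP=\begin{pmatrix}s&-1\\1&s'\end{pmatrix},\qquad s,s'\ge0 .
\]
Let $M=P\diag(a,a')P^T$ with $a,a'>0$. The spectrum of $MK$ consists of $n-2$ zeros and the spectrum of $\diag(a,a')P^TKP$. The latter matrix has trace $\tau=as+a's'$ and determinant $\delta=aa'(1+ss')$.

If $K+K^T\neq0$, then $s>0$; take $\alpha=1$ and $\mu=(a,a')$. On the arc where $\delta=1$ and $as>a's'$, the trace takes every value above $2\sqrt{ss'/(1+ss')}$. This bound is less than $2$, so the value $2\cos(2\pi/q)$ is taken for all large $q$. The Jacobian determinant of $(a,a')\mapsto(\tau,\delta)$ is $(1+ss')(as-a's')\ne0$. Hence $\zeta=\tau/2+i\sqrt{\delta-\tau^2/4}$ is a local diffeomorphism.

If $K+K^T=0$, take $a'=a$ and $\mu=(\alpha,a)\in(0,1)\times(0,\infty)$. Then $\zeta=1-\alpha+i\alpha a$ is a local diffeomorphism, and it takes the value $e^{2\pi i/q}$ for every $q\ge5$.
\end{proof}

We now turn this rotation into an exact cycle, all of whose points lie in a prescribed set. This will let us replace a discontinuous operator by a $\mathcal C^1$ map that agrees with it on that set.

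\begin{proposition}\label{prop:long}
Let $G$ be a $\mathcal C^1$ map from a neighborhood of $\bar y\in\reals^n$ to $\reals^n$, and let $E$ be a measurable set with Lebesgue density one at $\bar y$. Let $K$ be as in Lemma \ref{lem:rot}. Let $A(w,M)$ be a $\mathcal C^1$ matrix function of $w$ near $\bar y$ and $M\in\symm^n$, such that $A(\bar y,M)DG(\bar y)$ and $MK$ have the same characteristic polynomial for every $M$. Then, for every sufficiently large $q$, there are $\alpha\in(0,1]$, $M\in\symm^n_{++}$ and $w$, as close to $\bar y$ as desired, for which
\begin{equation}\label{eq:ymap}
y\ \mapsto\ (1-\alpha)y+\alpha\left[w+A(w,M)\big(G(y)-G(w)\big)\right]
\end{equation}
has a $q$-cycle contained in $E$. If $K+K^T\ne0$, one can take $\alpha=1$.
\end{proposition}
\begin{proof}
Fix $q\ge5$ and a family from Lemma \ref{lem:rot}. In (\ref{eq:ymap}) substitute
\[
y=\bar y+\eps z,\qquad w=\bar y+\eps\omega,\qquad\alpha=\alpha(\mu),\qquad M=M(\mu)+\eps I,
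\]
and call the resulting map of $z$ by the name $F_\eps$. As $\eps\downarrow0$, it converges in $\mathcal C^1$, jointly in $(z,\omega,\mu)$ on compact sets, to
\[
F_0(z)=\omega+L(\mu)(z-\omega),\qquad L(\mu)=(1-\alpha(\mu))I+\alpha(\mu)A(\bar y,M(\mu))DG(\bar y).
\]
The eigenvalues of $L(\mu)$ are those listed in Lemma \ref{lem:rot}. Let $V$ be the real invariant plane of $L(\mu_0)$ belonging to $e^{\pm2\pi i/q}$, and let $V'$ be the complementary invariant subspace. Fix $0\ne v\in V$. For $u\in V'$ and $\|\omega\|_2\le1$, put
\[
H_\eps(\omega,\mu,u)=F_\eps^q(\omega+v+u)-(\omega+v+u).
\]
Then $H_\eps\to H_0=(L(\mu)^q-I)(v+u)$ in $\mathcal C^1$. The limit is independent of $\omega$ and vanishes at $(\mu,u)=(\mu_0,0)$.

We claim that its derivative $\Lambda$ in $(\mu,u)$ at that point is invertible. The derivative in $u$ maps $V'$ onto $V'$, because $(1-\alpha)^q\ne1$. Let $\ell(\mu)\in\mathbb C^n$ be a $\mathcal C^1$ left eigenvector for the simple eigenvalue $\zeta(\mu)$. The kernel of $\ell(\mu_0)^T$ in $\reals^n$ is $V'$, and
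\[
\ell(\mu)^TH_0(\mu,0)=(\zeta(\mu)^q-1)\,\ell(\mu)^Tv .
\]
Differentiating at $\mu_0$ gives $\ell^T\partial_\mu H_0=q\zeta^{q-1}(\ell^Tv)D\zeta$, which maps $\reals^2$ onto $\mathbb C$. So the derivative in $\mu$ is onto modulo $V'$, and the claim follows.

For small $\eps$, the map $(\mu,u)\mapsto(\mu,u)-\Lambda^{-1}H_\eps$ is therefore a contraction of a fixed small ball about $(\mu_0,0)$, uniformly in $\omega$. Its fixed point solves $H_\eps=0$ and is a $\mathcal C^1$ function of $\omega$. This function tends to the constant $(\mu_0,0)$ in $\mathcal C^1$, because $H_\eps(\omega,\mu_0,0)$ and $\partial_\omega H_\eps$ tend to zero uniformly. For every $\omega$ we obtain a periodic orbit whose points satisfy
\[
z^j_\eps(\omega)\to\omega+L(\mu_0)^jv\quad\mbox{in }\mathcal C^1,\qquad j=0,\ldots,q-1 .
\]
For small $\eps$ these $q$ points are distinct. Also, each map $z^j_\eps$ is injective, has Jacobian determinant at least $1/2$, and takes values in a fixed ball $B$. Let $E_\eps=(E-\bar y)/\eps$. The set of $\omega$ whose orbit is not contained in $E_\eps$ has measure at most $2q\,|B\setminus E_\eps|$, which tends to zero by the density assumption. Some orbit therefore lies entirely in $E_\eps$.
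\end{proof}

The last tool is a consequence of the structure theory of monotone maps in \cite{AA}.

\begin{lemma}\label{lem:mono}
Let $G:U\to\reals^n$ be monotone on an open convex set $U\subseteq\reals^n$. Then $G$ is differentiable almost everywhere. If $DG$ is symmetric almost everywhere, there is a convex function $f$ on $U$ with $G(y)\in\partial f(y)$ for every $y\in U$.
\end{lemma}
\begin{proof}
We use the following facts. The map $G$ is locally bounded, differentiable almost everywhere and locally of bounded variation, and its distributional derivative is a matrix measure with positive semidefinite symmetric part \cite{AA,Mig}. The absolutely continuous part of this measure has density $DG$ \cite[Theorem 3.83]{AFP}. The singular part has, with respect to its total variation, a density of rank one \cite{Alb}.

A rank-one matrix $uv^T$ with $\ip ud\ip vd\ge0$ for all $d$ has $u$ parallel to $v$, and so is symmetric. Under our hypothesis the whole distributional derivative is thus symmetric. By the Poincar\'e lemma, $G=\nabla f$ almost everywhere for a locally Lipschitz function $f$. Its distributional Hessian is positive semidefinite, so $f$ is convex.

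Fix any $y\in U$, a direction $d$ and a small $t>0$. Choose $y_m\to y+td$ such that $G(y_m)=\nabla f(y_m)$ converges. The limit $\xi$ lies in $\partial f(y+td)$, and monotonicity gives $\ip{G(y)}d\le\ip\xi d\le f'(y+td;d)$. Letting $t\downarrow0$ yields $\ip{G(y)}d\le f'(y;d)$. Hence $G(y)\in\partial f(y)$.
\end{proof}

\section{From the Absence of Cycles to Conditional Gradient Algorithms}\label{s:conv}

\subsection{Scale-Invariant Operators}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$, let $\cS$ be admissible, and put $b=0$. The following are equivalent.\\
(a) $\cS$ is a conditional gradient operator.\\
(b) For all $A\in\symm^n_{++}$, $\alpha\in(0,1]$ and $x^0\ne0$, the iterates of (\ref{eq:iter}) satisfy $\|x^{j+1}-x^j\|_2\to0$.\\
(c) For all $A\in\symm^n_{++}$ and $\alpha\in(0,1]$, iteration (\ref{eq:iter}) has no cycle.\\
If $\Phi$ is piecewise smooth, they are also equivalent to:\\
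(d) For all $A\in\symm^n_{++}$, the generalized power method (\ref{eq:gpm}) has no cycle.\\
If $\cS$ is semialgebraic, they are also equivalent to:\\
(e) For all $A\in\symm^n_{++}$ and $x^0\ne0$, the generalized power method (\ref{eq:gpm}) converges.
\end{theorem}
\begin{proof}
Proposition \ref{prop:suff} gives (a)$\Rightarrow$(b), and (a)$\Rightarrow$(e) in the semialgebraic case. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) and (e)$\Rightarrow$(d) are clear. It remains to prove (a), assuming either that (c) holds, or that (d) holds and $\Phi$ is piecewise smooth.

\medskip\noindent\emph{Step 1: regularity.}
By Lemma \ref{lem:two}, inequality (\ref{eq:W}) holds. By (\ref{eq:g}), every nonzero point is the center of a ball that avoids the origin, on which $\|g\|_2\le\beta$, and whose diameter is less than $1/\beta$, for some $\beta$. For $y$ and $y'=y+d$ in this ball, we have $\ip{g(y)}{y'}=1+\ip{g(y)}d>0$ and $\ip{g(y')}y=1-\ip{g(y')}d$. So (\ref{eq:W}) becomes
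\begin{equation}\label{eq:hypo}
\ip{g(y')-g(y)}{d}\ \ge\ -\ip{g(y)}d\ip{g(y')}d\ \ge\ -\beta^2\|d\|_2^2 .
\end{equation}
Thus $y\mapsto g(y)+\beta^2y$ is monotone on the ball. By Lemma \ref{lem:mono}, $g$ and $\Phi=g/\|g\|_2$ are differentiable almost everywhere. At such points, differentiation of (\ref{eq:g}) gives
\begin{equation}\label{eq:K}
K(y):=\big(I-g(y)y^T\big)D\Phi(y)=\ip{\Phi(y)}y\,\big(Dg(y)+g(y)g(y)^T\big).
\end{equation}
Letting $d\to0$ in the first inequality of (\ref{eq:hypo}) shows that $K(y)+K(y)^T\in\symm^n_+$.

\medskip\noindent\emph{Step 2: $K$ is symmetric almost everywhere.}
Suppose not, and assume first (c). A map that is differentiable almost everywhere agrees with a $\mathcal C^1$ map outside a set of arbitrarily small measure \cite[3.1.16]{Fed}. Hence there are a $\mathcal C^1$ map $G$ and a set $E$ of positive measure on which $G=\Phi$, $\Phi$ is differentiable and $K\ne K^T$. Let $\bar y\in E$ be a density point of $E$. Then $D:=DG(\bar y)=D\Phi(\bar y)$. For $w$ near $\bar y$ we have $\ip w{G(w)}>0$, and we set
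\[
Q_w=I-\frac{G(w)w^T}{\ip w{G(w)}},\qquad A(w,M)=\frac{ww^T}{\ip w{G(w)}}+Q_w^TMQ_w .
\]
This matrix maps $G(w)$ to $w$. It is positive definite when $M$ is, since $Q_w$ is the identity on $w^\perp$. By (A1), $D\bar y=0$, and therefore $DA(\bar y,M)=DMQ_{\bar y}$. Cyclic permutation of the factors shows that $A(\bar y,M)D$ has the characteristic polynomial of $MQ_{\bar y}D=MK(\bar y)$.

Proposition \ref{prop:long} now provides a cycle of $y\mapsto(1-\alpha)y+\alpha AG(y)$, with $A=A(w,M)\in\symm^n_{++}$, that is contained in $E$. As $G=\Phi$ on $E$, the points $x^j=A^{-1}y^j$ form a cycle of (\ref{eq:iter}). This contradicts (c).

Assume instead that (d) holds and $\Phi$ is piecewise smooth. Then $K\ne K^T$ throughout some ball $U$, as in Step 1, on which $\Phi$ is $\mathcal C^1$. If $K+K^T\ne0$ at some $\bar y\in U$, the preceding argument with $G=\Phi$ and $E=U$ gives a cycle with $\alpha=1$, contradicting (d). So $K+K^T=0$ on $U$. Along any segment in $U$, the function $\varphi(t)=\ip{g(y+td)}d$ then solves $\varphi'=-\varphi^2$. Hence $\varphi(1)=\varphi(0)/(1+\varphi(0))$, which says that
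\[
\ip{g(y)}{y'}\ip{g(y')}y=1\qquad\mbox{for all }y,y'\in U .
\]
Take $y_1,y_2\in U$ with midpoint $y_3$, and let $\ell_i=\ip{g(y_i)}{\cdot}$. On $U$ we have $1/\ell_i(y)=\ip{g(y)}{y_i}$, so $2/\ell_3=1/\ell_1+1/\ell_2$. The polynomial identity $2\ell_1\ell_2=\ell_3(\ell_1+\ell_2)$ therefore holds on $\reals^n$. If $\ell_1$ and $\ell_2$ were linearly independent, it would fail at a point with $\ell_1=1$ and $\ell_2=-1$. So they are proportional, and both are positive on $U$. Thus $\Phi$ is constant on $U$ and $K=0$, a contradiction.

\medskip\noindent\emph{Step 3: a potential.}
By (\ref{eq:K}), $Dg$ is symmetric almost everywhere. Apply Lemma \ref{lem:mono} to $g(y)+\beta^2y$ on each ball of Step 1, and put $u=f-\frac{\beta^2}2\|\cdot\|_2^2$. On a segment, a convex function is the integral of any selection of its subgradients. Hence
\begin{equation}\label{eq:pot}
u(y+d)-u(y)=\int_0^1\ip{g(y+td)}d\,dt
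\end{equation}
for every segment in the ball. Two such potentials differ by a constant on the intersection of their balls. Since $n\ge3$, the set $\reals^n\setminus\{0\}$ is simply connected. The potentials therefore combine into one continuous function $u$ that satisfies (\ref{eq:pot}) on every segment avoiding the origin. Let $h=e^u$. By (\ref{eq:g}) and (\ref{eq:pot}), $h(ty)=th(y)$ for $t>0$.

\medskip\noindent\emph{Step 4: the set $C$.}
We claim that
\begin{equation}\label{eq:supp}
h(y)\ip{g(y)}{y'}\le h(y')\qquad\mbox{for all }y,y'\ne0 .
\end{equation}
We may assume that $\ip{g(y)}{y'}>0$. Put $d=y'-y$ and $\varphi_0=\ip{g(y)}d$. For $t\in[0,1]$ we have $\ip{g(y)}{y+td}=1+t\varphi_0>0$, so the segment avoids the origin. With $\varphi(t)=\ip{g(y+td)}d$, inequality (\ref{eq:W}) for the pair $y,\,y+td$ reads $(1+t\varphi_0)(1-t\varphi(t))\le1$. Thus $\varphi(t)\ge\varphi_0/(1+t\varphi_0)$. Integration gives $u(y')-u(y)\ge\log(1+\varphi_0)$, which is (\ref{eq:supp}).

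Let $c(y)=h(y)g(y)$, a positive multiple of $\cS(y)$. It is constant along rays and bounded on the unit sphere, so the closure $C$ of its range is compact. By (\ref{eq:supp}), $\ip{y'}z\le h(y')=\ip{y'}{c(y')}$ for all $z\in C$. This proves (a).
\end{proof}

\begin{remark}\label{rem:sharp}\rm
(a) The proof also gives the lengths of the cycles. If a piecewise smooth admissible operator, with $n\ge 3$, is not a conditional gradient operator, then (\ref{eq:gpm}) either has a $2$-cycle for some $A$, or has, for every sufficiently large $q$, a $q$-cycle for some $A$.

(b) The implication (d)$\Rightarrow$(a) fails for $n=2$. Let $\Phi(y)=\sgn(y_1)e_1$ if $y_1\neq0$ and $-1\le y_2/y_1\le2$, and $\Phi(y)=\sgn(y_2)e_2$ otherwise. A cycle must leave both axes. Leaving the first requires $A_{12}>2A_{11}$ or $A_{12}<-A_{11}$. Leaving the second requires $A_{12}\ge A_{22}/2$ or $A_{12}\le-A_{22}$. Together these give $\det A<0$, so (d) holds. If (a) held, then by (\ref{eq:logh}) $h$ would equal $r_1y_1$, $r_2y_2$, $-r_3y_1$, $-r_4y_2$ on the four sectors, with $r_i>0$. Continuity would give $r_1=2r_2=2r_3=4r_4=4r_1$.

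(c) It also fails if (A2) is weakened to $\ip{\Phi(y)}y>0$. Let $\cS(y)=y_1e_1$ if $y_1\ne0$, and $\cS(y)=y$ otherwise. Every orbit of (\ref{eq:gpm}) either stops at $\pm e_1$ or is an orbit of the ordinary power method, so (d) holds. But (a) would give $h(y)=O(|y_1|)$ for $y_1\neq0$, together with $h(e_2)>0$.
\end{remark}

\subsection{Arbitrary Operators}
When a linear term is available, the same tools apply without (A1), (A2) or a restriction on the dimension. The result is a dynamical characterization of subgradient maps, and a converse to the convexity criterion of \cite{PT}.

\begin{theorem}\label{thm:affine}
Let $\Phi:\reals^n\to\reals^n$ be any map. Iteration (\ref{eq:iter}) is free of cycles for all $A\in\symm^n_{++}$, $b\in\reals^n$ and $\alpha\in(0,1]$ if and only if there is a convex $f:\reals^n\to\reals$ with $\Phi(y)\in\partial f(y)$ for all $y$. If $\Phi$ is piecewise smooth, it suffices to consider $\alpha=1$.
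\end{theorem}
\begin{proof}
One direction is Proposition \ref{prop:suff2}. For the other, $\Phi$ is monotone by Lemma \ref{lem:two}. By Lemma \ref{lem:mono}, we need only show that $D\Phi$ is symmetric almost everywhere. If it is not, choose $G$, $E$ and $\bar y$ as in Step 2 above, and apply Proposition \ref{prop:long} with $K=D\Phi(\bar y)$ and $A(w,M)=M$. For $b=w-MG(w)$, the points $x^j=M^{-1}(y^j-b)$ form a cycle of (\ref{eq:iter}).

In the piecewise smooth case this gives a cycle with $\alpha=1$, unless $D\Phi$ is nonzero and skew-symmetric throughout a ball. In that event, let $\bar y$ be the center of the ball and let $J(d)=\Phi(\bar y+d)-\Phi(\bar y)$. Integration along segments gives $\ip{J(d)-J(d')}{d-d'}=0$ for small $d,d'$, and hence $\ip{J(d)}{d'}=-\ip{J(d')}d$. So near the origin $J$ is a nonzero skew-symmetric linear map. Choose $a>0$ such that $aJ$ has the eigenvalue $i$. Then $A=aI$ and $b=\bar y-a\Phi(\bar y)$ produce $4$-cycles with $\alpha=1$.
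\end{proof}

\section{Consequences for Sparse PCA}\label{s:pca}
Table \ref{tab:rules} lists six operators and their behavior in (\ref{eq:gpm}). The first two are conditional gradient operators \cite{LT}. This section treats the other four.

\begin{table}[h!]
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Operator}&\textbf{References}&\textbf{Behavior of (\ref{eq:gpm})}\\ \hline
$T_k$&\cite{LT,YZ}&converges for every $A$\\
Linear maximization over $\|z\|_2\le1$, $\|z\|_1\le\sqrt k$&\cite{LT,WTH}&converges for every $A$\\ \hline
Soft threshold at the $(k+1)$st largest magnitude&\cite{SB,SH}&cycles for some $A$\\
Reciprocal thresholding&\cite{LB}&cycles for some $A$\\
Soft threshold at $\theta\|y\|_\infty$, $0<\theta<1$&\cite{CK}&cycles for some $A$\\
Truncation relative to $\theta\|y\|_2$, $0<\theta<1/\sqrt2$&\cite{HPWW}&cycles for some $A$\\ \hline
\end{tabular}
\end{center}
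\caption{Thresholding rules for $2\le k<n$ and $A\in\symm^n_{++}$. Ties are broken by a scale-invariant semialgebraic rule.}\label{tab:rules}
\end{table}

\subsection{Rules with a Prescribed Cardinality}
\begin{corollary}\label{cor:Tk}
Let $2\le k<n$. Let $\cS$ be admissible and piecewise smooth, with $\|\cS(y)\|_0\le k$ for all $y$, and with $\cS(y)=y$ whenever $\|y\|_0\le k$. Then (\ref{eq:gpm}) is free of cycles for all $A\in\symm^n_{++}$ if and only if, for every $y$, the vector $\cS(y)$ is a positive multiple of $T_k(y)$ for some way of breaking ties.
\end{corollary}
\begin{proof}
Let $\Sigma$ be the set of $k$-sparse unit vectors. The maximizers of $\ip y\cdot$ over $\Sigma$ are the normalized vectors $T_k(y)$ \cite{LT}, which gives sufficiency.

For necessity, let $C$ be given by Theorem \ref{thm:main}, with support function $h$. For $y,y'\in\Sigma$ we have $g(y)=y$, so (\ref{eq:logh}) yields
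\[
h(y')\ge h(y)\ip y{y'}=h(y)\big(1-\tfrac12\|y-y'\|_2^2\big).
\]
Exchanging $y$ and $y'$ shows that $|h(y)-h(y')|=O(\|y-y'\|_2^2)$. Since $k\ge2$, any two points of $\Sigma$ are joined by a chain of circular arcs in $\Sigma$. Hence $h$ is constant on $\Sigma$. After rescaling $C$, we have $h=1$ on $\Sigma$, and then $\Sigma\subseteq C$.

For arbitrary $y\ne0$, write $c(y)=t\Phi(y)$. As $\Phi(y)\in\Sigma$, we get $t=\ip{c(y)}{\Phi(y)}\le h(\Phi(y))=1$. Therefore $\ip y{\Phi(y)}\ge\ip y{c(y)}\ge\max_{z\in\Sigma}\ip yz$.
\end{proof}

\noindent{\bf The EM Scheme and Other Shrinkage Rules}\\
Let $\lambda_k(y)$ be the $(k+1)$st largest entry of $|y|$. In the form given in \cite[Section 5.2]{LT}, the EM scheme is (\ref{eq:gpm}) with
\begin{equation}\label{eq:em}
\cS(y)=S_{\lambda_k(y)}(y).
\end{equation}
This operator vanishes only when the $k+1$ largest magnitudes coincide. If we use $T_k$ at those points, it meets the hypotheses of Corollary \ref{cor:Tk}. It therefore cycles for every $2\le k<n$. The same holds for the reciprocal thresholding of \cite{LB}, which replaces each retained magnitude $t$ by $\frac12(t+\sqrt{t^2-\lambda_k^2})$. That rule has a better worst-case guarantee than $T_k$ in the setting of \cite{LB}. The corollary shows that, inside (\ref{eq:gpm}), any such shrinkage forfeits the guarantee of convergence.

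\subsection{Rules with a Relative Threshold}
For adaptive soft thresholding there is a simple test.

\begin{corollary}\label{cor:soft}
Let $\cS(y)=S_{\lambda(y)}(y)$ be admissible and piecewise smooth. Suppose that $\lambda$ is positive and $\mathcal C^1$ near a point $y$ at which no $|y_i|$ equals $\lambda(y)$. If the vectors $\cS(y)$, $s=\sgn(\cS(y))$ and $\nabla\lambda(y)$ are linearly independent, then (\ref{eq:gpm}) has a cycle for some $A\in\symm^n_{++}$.
\end{corollary}
\begin{proof}
The hypothesis forces $n\ge3$. For $v,w\perp\cS(y)$, definition (\ref{eq:K}) gives
\begin{equation}\label{eq:softK}
\|\cS(y)\|_2\;v^TK(y)w=v^TD\cS(y)w=v^T\diag(|s|)w-\ip vs\ip{\nabla\lambda(y)}w .
\end{equation}
By independence, this expression is not symmetric in $v$ and $w$. For a conditional gradient operator we would have $g=\nabla\log h$ near $y$, and $K(y)$ would be symmetric. Now apply Theorem \ref{thm:main}.
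\end{proof}

\noindent{\bf A Fraction of the Largest Entry}\\
The threshold $\lambda(y)=\theta\|y\|_\infty$, with $0<\theta<1$, is used in sparse partial least squares \cite{CK}. Let $n\ge3$, and take $y_1>y_2>y_3>\theta y_1>0$ with all other entries zero. Then $\nabla\lambda=\theta e_1$ and Corollary \ref{cor:soft} applies.

If $\theta\le1/\sqrt n$, however, there are no $2$-cycles. Indeed, off finitely many hyperplanes, (\ref{eq:softK}) is nonnegative for $v=w$ by the Cauchy--Schwarz inequality. Since $Ky=K^Ty=0$, it follows that $K+K^T\in\symm^n_+$ there. The map $g$ is locally Lipschitz, so $\varphi'\ge-\varphi^2$ almost everywhere along a generic segment. If $1+\varphi(0)>0$, comparison with the equation $\varphi'=-\varphi^2$ gives $\varphi(1)\ge\varphi(0)/(1+\varphi(0))$. This is (\ref{eq:W}), which extends to all pairs by continuity. By Lemma \ref{lem:two} and Remark \ref{rem:sharp}(a), this rule never has a cycle of length two, yet has cycles of every sufficiently large length.

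\medskip
\noindent{\bf A Fraction of the Norm}\\
Hu et al.\ \cite{HPWW} consider two truncations. One deletes all entries with $|y_i|\le\theta\|y\|_2$. The other deletes the smallest entries for as long as the deleted part has norm at most $\theta\|y\|_2$. Let $0<\theta<1/\sqrt2$ and $y=(1,r,s,0,\ldots,0)$, with $s$ small and $r$ near $r_0=\theta/\sqrt{1-\theta^2}$. Both rules keep the first entry and delete the third. They delete the second when $r^2\le r_0^2(1+s^2)$ and when $r^2\le r_0^2-s^2$, respectively.

In each case the cutoff depends on $s$. So there are such points $y,y'$ with $0<r'<r$, $\cS(y)=e_1$ and $\cS(y')=e_1+r'e_2$. The product in (\ref{eq:W}) equals $(1+rr')/(1+r'^2)>1$. The construction in Lemma \ref{lem:two}(b), which involves only these two rays, gives a $2$-cycle.

\section{Explicit Instances for the EM Scheme}\label{s:em}
The cycles found so far require specially chosen matrices and need not be stable. For the EM scheme, divergence persists under perturbation. In this section $\cS$ is exactly the continuous operator (\ref{eq:em}), and the orbits considered never meet its zeros.

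\subsection{A Stable Oscillation}
\begin{proposition}\label{prop:osc}
Let $2\le k\le n-2$. The EM scheme fails to converge for all $(A,x^0)$ in a nonempty open subset of $\symm^n_{++}\times\reals^n$.
\end{proposition}
\begin{proof}
Let $A_0=B^TB$, where the columns of $B$ are $(1,1)$, $(1,0)$ and $n-2$ copies of $(4,-4)$. Then
\[
A_0e_1=(2,1,0,\ldots,0),\qquad A_0(2e_1+e_2)=(5,3,4,\ldots,4).
\]
If $x^0$ lies in a small closed ball $N$ about $e_1$, then $x^1$ is close to $(2e_1+e_2)/\sqrt5$. The last $n-2$ entries of $A_0x^1$ are equal and lie strictly between the first two. They set the threshold, so $x^2=e_1$. By uniform continuity, for all $A$ near $A_0$, two steps map $N$ into itself, while one step maps $N$ to a set at positive distance from $N$. Every neighborhood of $A_0$ meets $\symm^n_{++}$.
\end{proof}

\subsection{Divergence from Every Starting Point}
One might hope to avoid such behavior by starting well, for example at the principal eigenvector. The next instance rules this out.

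\begin{theorem}\label{thm:em}
Let $26\le k\le n-26$. There are a matrix $A_0\in\symm^n_+$ of rank two and a number $\delta>0$ with the following property. For every $\eps>0$ there is a neighborhood $\mathcal U$ of $A_0$ in $\symm^n$ such that, for every $A\in\mathcal U$ and every unit vector $x^0$ with $(x^0)^TAx^0\ge\eps$, the EM iterates are well defined and
\[
\min\{\|x^{j+1}-x^j\|_2,\ \|x^{j+1}+x^j\|_2\}\ge\delta\qquad\mbox{for all }j\ge0 .
\]
In particular, for $A=A_0$ the scheme has no fixed point and diverges from every $x^0\notin\ker A_0$.
\end{theorem}
\begin{proof}
Let $A_0=uu^T+6vv^T$, where the pairs $(u_i,v_i)$ are as follows.
\[
\begin{array}{|c|c|c|c|c|}\hline
(u_i,v_i)&(0,1)&(5/4,\,1/4)&(1,\,-1/9)&(1,0)\\ \hline
\mbox{number of indices}&1&1&24&n-26\\ \hline
\end{array}
\]
Let $V$ be the span of $u$ and $v$. For $y=\xi u+\eta v$ we have $A_0\cS(y)=\xi^+u+\eta^+v$, with $\xi^+=\ip u{\cS(y)}$ and $\eta^+=6\ip v{\cS(y)}$. We claim that this map of the plane always turns in the same direction:
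\begin{equation}\label{eq:turn}
\tau(\xi,\eta):=\xi\eta^+-\eta\xi^+=\sum_i\cS(y)_i\,(6\xi v_i-\eta u_i)>0\qquad\mbox{for }(\xi,\eta)\ne0 .
\end{equation}
At most $26\le k$ entries of $|y|$ exceed $|\xi|$. The last $n-26\ge k$ entries equal $|\xi|$. One further entry is at least $|\xi|$, namely the first if $|\eta|\ge|\xi|$ and the second otherwise. Hence $\lambda_k(y)=|\xi|$.

The function $\tau$ is even and homogeneous of degree two, and $\tau(0,1)=-\ip uv=339/144$. It remains to examine
\[
144\,\tau(1,t)=864\,S_1(t)+36(6-5t)\,S_1\!\left(\frac{5+t}4\right)-1152(2+3t)\,S_1\!\left(1-\frac t9\right).
\]
This function has six quadratic pieces, each positive on its interval:
\[
\begin{array}{|c|l|l|}\hline
\mbox{interval}&144\,\tau(1,t)&\mbox{reason for positivity}\\ \hline
t\le-9&339t^2+769t+1350&\mbox{negative discriminant}\\
-9\le t\le-1&384t^2+1120t+864&\mbox{negative discriminant}\\
-1\le t\le0&339t^2+265t+54&\mbox{negative discriminant}\\
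0\le t\le1&-45t^2+9t+54&\mbox{concave, end values $54$ and $18$}\\
1\le t\le18&-45t^2+873t-810&\mbox{concave, end values $18$ and $324$}\\
t\ge18&339t^2-5783t-5418&\mbox{increasing from $324$}\\ \hline
\end{array}
\]
This proves (\ref{eq:turn}). Thus $y$ and $A_0\cS(y)$ are linearly independent for every nonzero $y\in V$.

By compactness, the unit circle of $V$ has a compact neighborhood $N$ in the unit sphere on which $\cS\ne0$ and $\dist(A_0\Phi(y),\reals y)\ge2\rho$, for some $\rho>0$. For every unit vector $x$ we have $\dist(Ax,V)\le\|A-A_0\|$, in the spectral norm. Choose $\mathcal U$ so small that, for $A\in\mathcal U$, we have $\|A-A_0\|\le\rho$, and the direction of $Ax$ lies in $N$ whenever $\|x\|_2=1$ and $\|Ax\|_2\ge\min\{\eps,\rho\}$.

The direction of $Ax^0$ then lies in $N$. If the direction of $Ax^j$ lies in $N$, then $x^{j+1}$ is defined and $\dist(Ax^{j+1},\reals Ax^j)\ge\rho$. In particular $\|Ax^{j+1}\|_2\ge\rho$, so the direction of $Ax^{j+1}$ lies in $N$ as well. By induction, $\|A(x^{j+1}\pm x^j)\|_2\ge\rho$ for all $j$. We may take $\delta=\rho/(\|A_0\|+\rho)$.
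\end{proof}

The neighborhood $\mathcal U$ contains an open set of positive definite matrices, so the divergence is not caused by the low rank or the repeated variables of $A_0$. For these matrices, the scheme diverges from every unit vector that explains variance at least $\eps$.

\section{Concluding Remarks}\label{s:end}
For admissible semialgebraic operators in dimension at least three, the framework of \cite{LT} is exhaustive:
\begin{itemize}
\item A generalized power method converges for all positive definite matrices exactly when it is ConGradU over some compact set. To design such a method is to choose that set.
\item The convex hull of the set can be recovered from the operator, by integrating $g=\nabla\log h$.
\item Letting the set vary from step to step, as the EM scheme does, can destroy convergence on open sets of data.
\end{itemize}
Three questions are not settled here.

\medskip
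\noindent{\bf Unit Steps without Regularity}\\
We do not know whether (d) implies (a) in Theorem \ref{thm:main} for operators that are not piecewise smooth. The proof uses $\alpha<1$ only when $K$ is nonzero and skew-symmetric on a set of positive measure.

\medskip
\noindent{\bf Fixed Thresholds without a Linear Term}\\
Theorem \ref{thm:affine} tests an operator against all $A$ and $b$. If the operator is not scale-invariant and only $b=0$ is allowed, neither converse theorem applies.

\medskip
\noindent{\bf Small Cardinalities}\\
The constant $26$ in Theorem \ref{thm:em} was chosen to keep the arithmetic simple. We have not determined the least $k$ for which the EM scheme can be without a fixed point.

\end{document}
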